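# Approximating test covers that meet the information bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The test cover problem asks for a smallest selection from a given collection of binary tests that tells $m$ items apart. At least $\log_2 m$ tests are always needed, and a performance ratio $1+\ln m$ is achievable in polynomial time. We ask whether one can do better when exactly $\log_2 m$ tests suffice. We show that, under the exponential time hypothesis, no polynomial-time algorithm has performance ratio $(1-\epsilon)\ln m$ even on these instances. The proof rests on a result of independent interest: under the same hypothesis, the threshold $\ln M$ for covering a set of $M$ elements already holds when the optimum is $(\log\log M)^{O(1)}$.

Our hard instances have $m^{(\log\log m)^{O(1)}}$ tests. For instances with at most $m$ tests we prove that the logarithmic order is still best possible, unless the clique problem has a randomized fixed-parameter algorithm.

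## 1 Introduction

An instance of the *test cover problem* (TCP) has $m$ *items* and $n$ *tests*. Each test is a subset of the items; its *outcome* is 1 on the items it contains and 0 on the others. A *test cover* is a selection of tests on which no two items have the same vector of outcomes. We wish to find a test cover of minimum size $\tau^*$.

Counting outcome vectors gives the information bound $\tau^*\ge\log_2m$. We call a test cover of size exactly $\log_2m$ *perfect*, and we use the same word for an instance that has one. A perfect cover labels the items with the vertices of a hypercube. Each of its tests halves every class of items that any subset of the others leaves together.

The information bound plays two roles in the work of De Bontridder et al. [4]. It is the lower bound in their branch-and-bound algorithm. It is also the obstacle in their inapproximability proof, which uses the reduction of Moret & Shapiro [16] from the *set covering problem* (SCP). That reduction spends logarithmically many tests on naming the elements, and the SCP instance has to be copied until these tests are negligible. The resulting hard instances have an optimum far above $\log_2m$. This suggests a question that does not seem to have been considered: is the TCP easier to approximate when the information bound is attained?

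There are grounds for hope. Perfect covers are very rigid, and one can be found by trying $n^{\log_2m}$ selections. The problem is therefore not NP-hard, unless all of NP can be solved in quasi-polynomial time. We will nevertheless show that the answer is no. We assume the *exponential time hypothesis* (ETH), which states that, for some $\delta>0$, satisfiability of 3CNF formulas on $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

For the general TCP, Berman, DasGupta & Kao [1] obtained the performance ratio $1+\ln m$ and showed that its leading constant is best possible. Crowston et al. [3] studied exact solution, with the excess over the information bound as a parameter. For the SCP on $M$ elements, the threshold $\ln M$ is due to Feige [8] and, assuming only $\mathrm P\ne\mathrm{NP}$, to Dinur & Steurer [7]. Less is known when the optimum is small. After earlier work [10] [11], Lin, Ren, Sun & Wang [12] excluded ratios $o(\log s/\log\log s)$ for instances of size $s$ with optimum $O((\log s/\log\log s)^3)$. Lin & Zheng [13] recently proved hardness of a ratio $\Omega_k(\log s/\log\log s)$, with the optimum $k$ as a parameter. Both results assume only $\mathrm{FPT}\ne\mathrm W[1]$, but neither reaches the order of the greedy bound.

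In Section 2 we give a reduction from the SCP that produces perfect instances. It preserves performance ratios up to a factor $1-o(1)$, provided that the set cover has size $o(\log M)$.

In Section 3 we prove that, under ETH, the SCP has no performance ratio $(1-\epsilon)\ln M$ even when the optimum is $(\log\log M)^{O(1)}$. It follows that the algorithm of [1] is asymptotically optimal on perfect instances (Theorem 3.2). A derandomization needed in the proof is given in Appendix A.

These instances have slightly more than polynomially many tests in terms of $m$. In Section 4 we turn to perfect instances with $n\le m$. We exclude performance ratios of lower order than $\log m$, unless the clique problem has a randomized fixed-parameter algorithm. The leading constant for this case remains open.

## 2 The TCP with a perfect cover

An SCP instance consists of $M$ elements and $N$ subsets. We write $\sigma^*$ for the minimum number of subsets that cover all elements. For infeasible instances we put $\sigma^*=\infty$ or $\tau^*=\infty$.

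Like Moret & Shapiro [16], we use several copies of the SCP instance. However, we introduce no separate tests to name the elements: the tests of each copy do that work for the other copies. We also have to ensure that no information is wasted when an element is covered more than once. For this we use the following observation. Place bits $z_1,\ldots,z_k$ on a cycle, with $z_0=z_k$, and let position $j$ report either $z_j$ or $z_j\oplus z_{j-1}$. If we know which positions do which, then the reports determine all bits if and only if at least one position reports its own bit.

**Lemma 2.1** *Given an* SCP *instance and integers $k,t\ge2$ with $M\le2^{k(t-1)}$, one can construct, in time polynomial in its size, a* TCP *instance with*
$$\log_2m=kt+\lceil\log_2t\rceil,\qquad n=ktN+\lceil\log_2t\rceil,\qquad\tau^*\ge t\sigma^*,$$
*which is perfect if $\sigma^*\le k$.*

PROOF. Let $a=\lceil\log_2t\rceil$. The items are all tuples $(c,z^1,\ldots,z^t)$, consisting of an *address* $c\in\{1,\ldots,2^a\}$ and $t$ words in $\{0,1\}^k$. Fix a map from $\{0,1\}^{k(t-1)}$ onto the elements. If $c\le t$, the *element of the item* is the image of its $t-1$ words other than $z^c$.

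There are $a$ tests that report the bits of the address. In addition, for each $b\le t$, each $j\le k$, and each subset $S$, there is a test $T_{b,j,S}$. Its outcome is $z^b_j\oplus z^b_{j-1}$ if $c=b$ and the element of the item is not in $S$. In all other cases its outcome is $z^b_j$.

Suppose that $S_1,\ldots,S_k$ form a set cover, with repetitions allowed. Select the address tests and the $kt$ tests $T_{b,j,S_j}$. Their outcomes give $c$ and every word $z^b$ with $b\ne c$. If $c\le t$, we thereby know the element of the item, and hence which of the tests $T_{c,j,S_j}$ report $z^c_j$. At least one does, so $z^c$ is determined too. We have found a perfect cover.

For the lower bound, fix $b\le t$ and an element $u$. Take two items with address $b$ and element $u$ that differ only in $z^b$, this word being $0\cdots0$ in one and $1\cdots1$ in the other. They are distinguished only by the tests $T_{b,j,S}$ with $u\in S$. Hence any test cover contains at least $\sigma^*$ tests for each $b$. $\square$

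## 3 The SCP with a very small cover

### 3.1 Players and labels

We start from the following known consequence of the sparsification lemma [9], the PCP theorem with quasi-linear size [5], and the standard linear-size reduction to bounded occurrence [18].

*If* ETH *holds, then there are constants $c\ge1$, $\epsilon_0>0$, and $\Delta$ such that the following problem cannot be solved in time $2^{O(\nu/\ln^c\nu)}$. Given a* CNF *formula on $\nu$ variables, with three distinct variables in each clause and each variable in at least one and at most $\Delta$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a fraction $\epsilon_0$ of the clauses.*

In the latter case we call the formula *bad*. Fix an integer $D\ge2$, and put
$$g=\lceil\ln^c\nu\rceil,\qquad k=g^{100},\qquad\ell=\lfloor\nu/k^{D+2}\rfloor.$$
We assume that $\nu$ is large, and allow hidden constants to depend on $D$. The exponents have not been optimized.

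There are $k$ *players*. Player $j$ *knows* a set $X_j$ of variables, to be chosen below, and $R_x$ denotes the set of players who know variable $x$. A *label* of $j$ is an assignment to $X_j$ that satisfies all clauses whose variables lie in $X_j$. Labels of different players are regarded as different objects. A *block* is a nonempty set of at most $D$ players. If $v$ is a label of a player in block $B$, then its *$B$-key* consists of $B$ and the restriction of $v$ to $\bigcap_{j\in B}X_j$.

The labels will be the subsets of our SCP instance. The $k$ restrictions of a satisfying assignment should form a cover, whereas for a bad formula $k\ell$ labels should not suffice.

Players who hold random parts of a formula were used by Dinur & Manurangsi [6], and by Manurangsi [15] in combination with the partition systems of Lund & Yannakakis [14] and Feige [8]. The usual analysis of a partition system needs a block in which no two players have selected labels with the same key. We cannot expect such a block, because $\ell$ far exceeds the number of blocks, so that a player can devote a label to each of them. We will show instead that such agreements are rare. They are in fact so rare that an element of the SCP instance can carry a list of them, together with a certificate that they lead to no solution.

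### 3.2 Extending labels to assignments

A *diagram* is a set $V$ of at most $k\ell$ nodes, each belonging to a player, together with, for each block $B$, an equivalence relation on the nodes of the players in $B$. Any set of at most $k\ell$ labels is a diagram, with equality of $B$-keys as the relation for $B$.

For a set $R$ of players, consider the graph on the nodes of these players in which two nodes are adjacent if they are equivalent for some block $B\subseteq R$. Let $K(v,R)$ be the component of $v$. It can only grow as $R$ grows.

A *random $d$-block at $j$* consists of $j$ and $d-1$ players drawn independently and uniformly. For a diagram, a node $v$ of player $j$, and $d\in\{2,D\}$, define the *growth function*
$$\psi(R)=\mathbb E_B\left[1-\frac{|K(v,R\cup\{j\})|}{|K(v,R\cup B)|}\right],$$
where $B$ is a random $d$-block at $j$. Since a component can double only logarithmically often, this function is usually small.

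**Lemma 3.1** *If $R$ contains each player independently with probability $1/g$, then every growth function satisfies $\mathbb E\,\psi(R)=O(g^{-48})$.*

PROOF. Let $j_1,j_2,\ldots$ be independent uniform players, and let
$$a_s=\mathbb E\ln|K(v,\{j,j_1,\ldots,j_s\})|.$$
The sequence $a_s$ is nondecreasing and lies between 0 and $\ln(k\ell)\le g$. Let $S$ be an independent Poisson variable with mean $\lambda=-k\ln(1-1/g)\ge g^{99}$. Then $\{j_1,\ldots,j_S\}$ is distributed as $R$, and the next $d-1$ players supply $B$. Using $1-1/y\le\ln y$, we obtain
$$\mathbb E\,\psi(R)\le\sum_{s\ge0}\Pr[S=s]\,(a_{s+d-1}-a_s)\le(d-1)\,g\,\max_s\Pr[S=s].$$
The maximum is $O(\lambda^{-1/2})$. $\square$

Say that a player *accepts* an assignment $z$ to all variables if one of its labels contradicts $z$ in at most $2\nu/g^4$ variables. In Appendix A we derive the following from Lemma 3.1, by derandomizing the choice in which each player knows each variable with probability $1/g$.

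**Lemma 3.2** *In time $2^{O(\nu/g)}$ one can find sets $X_1,\ldots,X_k$ such that*

(i) *$|X_j|\le2\nu/g$ for every $j$;*

(ii) *if the formula is bad, then every assignment is accepted by fewer than $g^7$ players;*

(iii) *$\sum_x\psi(R_x)\le\nu/g^{40}$ for every growth function $\psi$.*

We fix such sets. The *distance* between two assignments is the fraction of the variables on which they differ. The next lemma extends labels to full assignments in such a way that a random key of a label almost determines its extension. Selecting representatives by a random order is the min-hash idea of Broder [2].

**Lemma 3.3** *For every set $V$ of at most $k\ell$ labels there are jointly distributed random assignments $\Phi(v)$ and $\Phi_B(v)$, for $v\in V$ and blocks $B$ containing the player of $v$, such that*

(a) *$\Phi(v)$ extends $v$;*

(b) *$\Phi_B(v)=\Phi_B(v')$ whenever $v$ and $v'$ have the same $B$-key;*

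(c) *for every $v\in V$ and $d\in\{2,D\}$, if $B$ is an independent random $d$-block at the player of $v$, then the expected distance between $\Phi(v)$ and $\Phi_B(v)$ is at most $g^{-40}$.*

PROOF. Order $V$ uniformly at random. To define $\Phi_B(v)$ on a variable $x$, take the first label in $K(v,R_x\cup B)$. Use its value on $x$ if it has one, and 0 otherwise. Put $\Phi(v)=\Phi_{\{j\}}(v)$, where $j$ is the player of $v$.

Suppose that $j$ knows $x$, so that $R_x\cup\{j\}=R_x$. For every block $B\subseteq R_x$, the $B$-key includes the value of $x$. Hence all labels in $K(v,R_x)$ agree with $v$ on $x$, which proves (a). Labels with the same $B$-key lie in the same component for $R_x\cup B$, which proves (b). Finally, $\Phi(v)$ and $\Phi_B(v)$ can differ on $x$ only if the first label of $K(v,R_x\cup B)$ is outside $K(v,R_x\cup\{j\})$. This has probability $\psi(R_x)$, so (c) follows from Lemma 3.2(iii). $\square$

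### 3.3 The reduction

Encode the keys as distinct nonnegative integers below $2^{2\nu}$, and let $H=\{0,\ldots,\nu^4-1\}$. For a prime $p\le\nu^4$, let $h_p(v,B)\in H$ be the residue modulo $p$ of the $B$-key of $v$.

We need a partition system, in the form of an anti-universal family [17]. A *prescription* selects at most $(D+1)\ell$ values in $H$ and forbids one index from $\{1,\ldots,D\}$ at each of them. We want a family $\mathcal F$ of functions $H\to\{1,\ldots,D\}$ such that every prescription is respected by some member.

There are $\exp(O(\ell g))$ prescriptions, and a random function respects each with probability at least $\rho=(1-1/D)^{(D+1)\ell}$. By the method of conditional expectations we can repeatedly find a function that respects at least a fraction $\rho$ of the remaining prescriptions. After $O(\ell g/\rho)$ rounds none remains. This takes time $\exp(O(\ell g))$ and gives
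$$\ln|\mathcal F|\le\frac{D+1}{D-1}\,\ell+o(\ell).$$

An *element* is any tuple consisting of

– a sequence $b_1,\ldots,b_D$ of distinct players, which form a block $B$;

– a prime $p\le\nu^4$ and a function $f\in\mathcal F$;

– a set $J$ of $g^7$ players and a set $Y$ of at most $g^{13}$ variables;

– a set $Q\subseteq H$ with $|Q|\le\ell/g^{15}$;

– a set $E$ of at most $\ell/g^{15}$ pairs $(j,y)$, where $j\in J$ and $y$ is an assignment to $Y\cap X_j$,

subject to the condition that
$$\text{no assignment }z\text{ to }Y\text{ has }(j,z|_{Y\cap X_j})\in E\text{ for all }j\in J.\tag{1}$$
A label $v$ of player $i$ *covers* this element if at least one of the following holds:

(A) $i\in B$, $i=b_r$ for $r=f(h_p(v,B))$, and $h_p(v,\{i,j\})\notin Q$ for some $j\in J$;

(B) $i\in J$, $h_p(v,\{i,b\})\in Q$ for some $b\in B$, and $(i,v|_{Y\cap X_i})\notin E$.

Thus $f$ makes one player of $B$ responsible for the element. The set $Q$ can excuse that player, in which case the responsibility passes to the players of $J$.

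The pair $(Q,E)$ is described by $O(\ell/g^2)$ bits, and the sequence $b_1,\ldots,b_D$ together with $p$, $J$, and $Y$ by $g^{O(1)}$ bits. The number $M$ of elements therefore satisfies
$$\ln M\le\frac{D+1}{D-1}\,\ell+o(\ell).\tag{2}$$
There are $N\le k2^{2\nu/g}$ labels. Condition (1) can be checked by enumeration, so the entire instance is constructed in time $2^{O(\nu/g)}$.

**Lemma 3.4** *If the formula is satisfiable, then $\sigma^*\le k$.*

PROOF. Give each player the restriction of one satisfying assignment. For each block, all its players then have the same key. Consider an element, and let $r$ be the value of $f$ at the residue of the common $B$-key. If the label of $b_r$ does not satisfy (A), then the residue of the $\{b_r,j\}$-key is in $Q$ for every $j\in J$. By (1), the label of some $j\in J$ now satisfies (B). $\square$

**Lemma 3.5** *If the formula is bad, then $\sigma^*>k\ell$.*

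PROOF. Let $V$ be a set of at most $k\ell$ labels. We construct an element that none of them covers. All labels considered below are in $V$.

Let $J$ consist of the $g^7$ players with the fewest labels; together they have at most $g^7\ell$. Independently, draw the assignments of Lemma 3.3, draw $b_1,\ldots,b_D$ uniformly with replacement, and form $Y$ by drawing $g^{13}$ variables uniformly with replacement. Put $B=\{b_1,\ldots,b_D\}$.

Call a label $v$ of a player in $B$ *exceptional* if $\Phi(v)$ and $\Phi_B(v)$ have distance more than $g^{-4}$, or if another player in $B$ accepts $\Phi(v)$. For a label $v$ of a player $j\in J$ and an index $r\le D$, call the pair $(v,r)$ *stray* if $\Phi(v)$ and $\Phi_{\{j,b_r\}}(v)$ differ somewhere on $Y$. We claim that, with positive probability, all of the following hold:

(P1) the players $b_r$ are distinct and have at most $(D+1)\ell$ labels in total;

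(P2) at most $\ell/g^{30}$ labels are exceptional;

(P3) at most $\ell/g^{16}$ pairs are stray;

(P4) whenever one label is picked for each player in $J$, two of the picked labels contradict each other on a variable in $Y$.

The players in $B$ have at most $D\ell$ labels in expectation, and they are distinct with probability $1-o(1)$. By Markov's inequality, (P1) has probability at least $1/(D+1)-o(1)$. It suffices to show that each of the other properties has probability $1-o(1)$.

Fix a label $v$ and an index $r$. With probability $1/k$, $b_r$ is the player of $v$, and in that case $B$ is a random $D$-block at this player. By Lemmas 3.3(c) and 3.2(ii), the conditional probability that $v$ is exceptional is at most $g^{-36}+Dg^7/k$. The expected number of exceptional labels is thus $O(\ell/g^{36})$. By Lemma 3.3(c) with $d=2$, the expected number of stray pairs is at most $g^7\ell\cdot D\cdot g^{13}\cdot g^{-40}=D\ell/g^{20}$. Markov's inequality settles (P2) and (P3).

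For (P4), pick one label for each player in $J$. There are more than $2\nu/g^4$ variables on which two of them contradict each other. Otherwise, an assignment that follows these labels on all remaining variables would be accepted by all $g^7$ players of $J$, contrary to Lemma 3.2(ii). The set $Y$ misses these variables with probability at most $\exp(-2g^9)$, and there are at most $(k\ell)^{g^7}\le\exp(g^8)$ ways to pick the labels. This proves the claim. We fix an outcome satisfying (P1)–(P4).

The labels have at most $k\ell(k+1)\le\nu$ keys for $B$ and for the blocks of size at most two. The difference of two distinct keys has at most $2\nu$ prime factors, so at most $\nu^3$ primes divide any such difference. Choose a prime $p\le\nu^4$ for which these keys have distinct residues.

Let $Q$ be the set of all $h_p(v,\{i,j\})$, where $v$ is an exceptional label, $i$ is its player, and $j\in J$. By (P2), $|Q|\le\ell/g^{23}$. Let $E$ be the set of all $(j,v|_{Y\cap X_j})$, where $v$ is a label of $j\in J$ and $h_p(v,\{j,b_r\})\in Q$ for some $r$. Condition (1) follows from (P4).

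To bound $|E|$, consider an entry that arises from a pair $(v,r)$ that is not stray. By Lemma 3.3(a), it consists of $j$ and the restriction of $\Phi_{\{j,b_r\}}(v)$ to $Y\cap X_j$. By Lemma 3.3(b), it is therefore determined by $j$ and the $\{j,b_r\}$-key of $v$. There are at most $|Q|$ possibilities for this key, and each leaves at most two possibilities for $j$. Hence
$$|E|\le2|Q|+\ell/g^{16}\le\ell/g^{15}.$$

It remains to choose $f$. Suppose that nonexceptional labels $v$ and $v'$ of different players in $B$ had the same $B$-key. By Lemma 3.3(b), $\Phi(v)$ and $\Phi(v')$ would have distance at most $2g^{-4}$. As $\Phi(v')$ extends $v'$, the player of $v'$ would accept $\Phi(v)$, and $v$ would be exceptional after all. Consequently, if we forbid index $r$ at $h_p(v,B)$ for every nonexceptional label $v$ of $b_r$, then no value receives two forbidden indices. By (P1) this is a prescription. Let $f\in\mathcal F$ respect it.

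We have now specified an element. No nonexceptional label satisfies (A), by the choice of $f$. No exceptional label satisfies (A), by the choice of $Q$. No label satisfies (B), by the choice of $E$. $\square$

### 3.4 Inapproximability

Given $\epsilon\in(0,1)$, choose $D$ with $(D+1)/(D-1)<1/(1-\epsilon)$. In view of (2), we can duplicate elements until $\ln M$ lies between $\ell$ and $\ell/(1-\epsilon)$. Then $\ln\ln M=\Theta(\ln\nu)$, so that both $k$ and $\ln N/\ln M$ are bounded by a power of $\ln\ln M$. A polynomial-time algorithm runs on our instance in time $2^{O(\nu/g)}$. Lemmas 3.4 and 3.5 thus yield the following.

**Theorem 3.1** *Assume* ETH. *For every $\epsilon\in(0,1)$ there is a constant $C$ such that no polynomial-time algorithm distinguishes* SCP *instances with $\sigma^*\le k$ from those with $\sigma^*>(1-\epsilon)k\ln M$, even if $k\le(\ln\ln M)^C$ and $N\le M^{(\ln\ln M)^C}$.*

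We can now answer our question.

**Theorem 3.2** *Assume* ETH. *For every $\epsilon\in(0,1)$, no polynomial-time algorithm has performance ratio $(1-\epsilon)\ln m$ on perfect instances of the* TCP, *even if $n\le m^{(\log\log m)^{O(1)}}$.*

PROOF. Take the instances of Theorem 3.1 for $\epsilon/2$, and apply Lemma 2.1 with $t=\lceil(\log_2M)/k\rceil+1$. Since $k=o(\log M)$, both $kt$ and $\log_2m$ are $(1+o(1))\log_2M$. The reduction is therefore polynomial, and $n$ is as stated. If $\sigma^*\le k$, the instance is perfect. In the other case, for large $M$,
$$\tau^*\ge t\sigma^*>(1-\epsilon/2)\,kt\ln M\ge(1-\epsilon)\ln m\cdot\log_2m.$$
An algorithm with the stated ratio would distinguish the two cases: run it for the time it is allowed on perfect instances, and check whether it has produced a test cover of size at most $(1-\epsilon)\ln m\cdot\log_2m$. $\square$

## 4 The TCP with a perfect cover and at most $m$ tests

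Lemma 3.2 requires many more variables than a diagram has nodes, and this is what makes $n$ superpolynomial in $m$. If we give up the leading constant, a simpler reduction gives $n\le m$. It combines hashing with universal sets [17], which were also used for the SCP by Lin [11]. A *randomized fixed-parameter algorithm* for the clique problem decides, with bounded error and in time $F(q)\nu^{O(1)}$ for some computable $F$, whether a graph on $\nu$ vertices has a clique of size $q$.

**Theorem 4.1** *Let $\omega$ be a positive, computable, nondecreasing, and unbounded function. Unless the clique problem has a randomized fixed-parameter algorithm, no polynomial-time algorithm has performance ratio $(\log_2m)/\omega(m)$ on perfect instances of the* TCP *with $n\le m$.*

PROOF. Consider a graph on $\nu$ vertices and an integer $q\ge2$. We may assume that $\nu$ exceeds any given computable function of $q$, since smaller graphs can be handled by enumeration. Put $\ell=\lceil q^{-3}\log_2\nu\rceil$ and $r=12q\ell$, and let $H$ be a set of size $\lceil\nu^{1/q}\rceil$.

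Draw independent random maps $h_1,\ldots,h_r$ from the vertices to $H$. On a given set of $2\ell$ vertices, each fails to be injective with probability at most $2\ell^2/|H|\le\nu^{-1/(2q)}$. The probability that at least $r/2$ of them fail on some such set is at most $\nu^{2\ell}2^r\nu^{-3\ell}=o(1)$.

In this proof a *key* is a tuple $(a,b,y,y')$ with $1\le a<b\le q$ and $y,y'\in H$. Draw a family $\mathcal A$ of $4^\ell\nu$ uniformly random sets of keys. A given pattern of membership and nonmembership for $2\ell$ keys is missed by all of them with probability at most $e^{-\nu}$. There are $\exp(O(\ell\log\nu))$ patterns, so with probability $1-o(1)$ all of them occur. We assume that both random choices have succeeded.

The elements of the SCP instance are the triples $(i,j,A)$ with $1\le i,j\le r$ and $A\in\mathcal A$. There are two kinds of subsets:

– for each $i$, each $a<b$, and each ordered pair $(u,v)$ of adjacent vertices, an *edge set* consisting of all $(i,j,A)$ with $(a,b,h_j(u),h_j(v))\notin A$;

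– for each $j$ and each $y\in H^q$, a *tuple set* consisting of all $(i,j,A)$ such that $(a,b,y_a,y_b)\in A$ for all $a<b$.

A clique $v_1,\ldots,v_q$ gives a cover of size $k=r\left(\binom q2+1\right)$. Take the edge sets of $(v_a,v_b)$ for all $i$ and all $a<b$, and the tuple set of $(h_j(v_1),\ldots,h_j(v_q))$ for each $j$.

Now suppose that there is no clique of size $q$, and select at most $r\ell/2$ subsets. Some $i$ has at most $\ell$ selected edge sets. Fewer than $r/2$ indices $j$ have more than $\ell$ selected tuple sets. Hence there is a $j$ with at most $\ell$ selected tuple sets for which $h_j$ is injective on the endpoints of the edges selected for $i$. Let $P$ be the set of keys that these edge sets give under $h_j$. Each tuple $y$ selected for $j$ has a key $(a,b,y_a,y_b)$ outside $P$, since otherwise the preimages of $y_1,\ldots,y_q$ among those endpoints would form a clique. Some $A\in\mathcal A$ contains $P$ and omits one such key for each selected tuple. The element $(i,j,A)$ is not covered, so $\sigma^*>r\ell/2$.

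We have $3q^3\ell\le k\le6q^3\ell$, $M\le\nu^2\le2^k$, and $N\le\nu^3$. Lemma 2.1 with $t=2$ gives a TCP instance with $\nu^6\le m=2^{2k+1}\le2\nu^{24}$ and $n\le m$. If the clique exists, this instance is perfect. If not, then
$$\frac{\tau^*}{\log_2m}>\frac{r\ell}{2k+1}\ge\frac{\ell}{2q^2}\ge\frac{\log_2m}{26q^5}.$$
Once $\nu$ is so large that $\omega(m)\ge26q^5$, the supposed algorithm distinguishes the two cases in time $\nu^{O(1)}$. $\square$

## References

[1] P. Berman, B. DasGupta, M.-Y. Kao (2005). Tight approximability results for test set problems in bioinformatics. *Journal of Computer and System Sciences 71*, 145–162.

[2] A.Z. Broder (1997). On the resemblance and containment of documents. *Proceedings of Compression and Complexity of Sequences*, 21–29.

[3] R. Crowston, G. Gutin, M. Jones, S. Saurabh, A. Yeo (2012). Parameterized study of the test cover problem. arXiv:1212.0117.

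[4] K.M.J. De Bontridder, B.V. Halldórsson, M.M. Halldórsson, C.A.J. Hurkens, J.K. Lenstra, R. Ravi, L. Stougie (2003). Approximation algorithms for the test cover problem. *Mathematical Programming 98*, 477–491.

[5] I. Dinur (2007). The PCP theorem by gap amplification. *Journal of the ACM 54*, Article 12.

[6] I. Dinur, P. Manurangsi (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. *Proceedings of the Ninth Innovations in Theoretical Computer Science Conference*.

[7] I. Dinur, D. Steurer (2014). Analytical approach to parallel repetition. *Proceedings of the Forty-Sixth Annual ACM Symposium on Theory of Computing*, 624–633.

[8] U. Feige (1998). A threshold of $\ln n$ for approximating set cover. *Journal of the ACM 45*, 634–652.

[9] R. Impagliazzo, R. Paturi, F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences 63*, 512–530.

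[10] Karthik C.S., B. Laekhanukit, P. Manurangsi (2019). On the parameterized complexity of approximating dominating set. *Journal of the ACM 66*, Article 33.

[11] B. Lin (2019). A simple gap-producing reduction for the parameterized set cover problem. *Proceedings of the Forty-Sixth International Colloquium on Automata, Languages, and Programming*.

[12] B. Lin, X. Ren, Y. Sun, X. Wang (2023). Constant approximating parameterized $k$-SetCover is W[2]-hard. *Proceedings of the 2023 ACM-SIAM Symposium on Discrete Algorithms*.

[13] B. Lin, X. Zheng (2026). Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.

[14] C. Lund, M. Yannakakis (1994). On the hardness of approximating minimization problems. *Journal of the ACM 41*, 960–981.

[15] P. Manurangsi (2020). Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). *Proceedings of the 2020 ACM-SIAM Symposium on Discrete Algorithms*, 62–81.

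[16] B.M.E. Moret, H.D. Shapiro (1985). On minimizing a set of tests. *SIAM Journal on Scientific and Statistical Computing 6*, 983–1003.

[17] M. Naor, L.J. Schulman, A. Srinivasan (1995). Splitters and near-optimal derandomization. *Proceedings of the Thirty-Sixth Annual IEEE Symposium on Foundations of Computer Science*, 182–191.

[18] C.H. Papadimitriou, M. Yannakakis (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences 43*, 425–440.

## A Distributing the variables over the players

We prove Lemma 3.2. Let each player know each variable independently with probability $1/g$, so that the sets $R_x$ are independent. Let $\mu=\Theta(\nu)$ be the number of clauses. For each player $j$ define a vector $w_j$, indexed by the clauses, with entry $1-g^{-3}$ if $j$ knows all three variables of the clause and $-g^{-3}$ otherwise. Every entry has mean zero.

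Up to renaming its nodes, a diagram is described by the players of at most $k\ell$ nodes and at most $k^D$ partitions. The number of growth functions is therefore at most
$$\exp(O(k^{D+1}\ell\ln\nu))=\exp(O(\nu/g^{99})).\tag{3}$$
Note that this family of functions does not depend on the sets $X_j$. Consider the random variable
$$Z=\sum_j\left(\frac{g|X_j|}{\nu}-1\right)^2+\sum_{i\ne j}\left(\frac{k\langle w_i,w_j\rangle}{\mu}\right)^2+\sum_\psi2^{-\lfloor\nu/g^{40}\rfloor}\prod_x\bigl(1+\psi(R_x)\bigr).$$

The first sum has expectation $O(kg/\nu)$. For $i\ne j$, the inner product $\langle w_i,w_j\rangle$ is a sum of $\mu$ bounded terms of mean zero, and terms for clauses without a common variable are independent. Its second moment is thus $O(\mu)$, and the second sum has expectation $O(k^4/\mu)$. By Lemma 3.1, each product in the third sum has expectation $\exp(O(\nu/g^{48}))$. Together with (3), this gives $\mathbb EZ=o(1)$.

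We fix the sets $R_x$ one at a time, each time choosing among the $2^k$ possibilities one that minimizes the conditional expectation of $Z$. The first two sums expand into polynomially many terms, each depending on at most six of the sets $R_x$. Each term of the third sum is a product of independent factors, and each growth function can be tabulated in time $2^k\nu^{O(1)}$. By (3), the procedure takes time $2^{O(\nu/g)}$. It ends with $Z<1$, so that every term of $Z$ is less than 1.

The terms of the first sum give (i). Since $1+y\ge2^y$ for $0\le y\le1$, those of the third sum give (iii). Those of the second sum give $|\langle w_i,w_j\rangle|\le\mu/k$ for $i\ne j$.

To obtain (ii), suppose that the formula is bad and that an assignment $z$ is accepted by a set $A$ of players. Let $\chi$ be the incidence vector of the clauses violated by $z$; there are at least $\epsilon_0\mu$ of them. For $j\in A$, every violated clause inside $X_j$ contains one of the at most $2\nu/g^4$ variables on which the accepting label of $j$ contradicts $z$. Hence
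$$\langle w_j,\chi\rangle\le\frac{2\Delta\nu}{g^4}-\frac{\epsilon_0\mu}{g^3}\le-\frac{\epsilon_0\mu}{2g^3}.$$
On the other hand, $\|\sum_{j\in A}w_j\|^2\le|A|\mu+|A|^2\mu/k\le2|A|\mu$. The Cauchy–Schwarz inequality yields
$$|A|\,\frac{\epsilon_0\mu}{2g^3}\le\sqrt{2|A|\mu}\,\sqrt\mu,$$
so that $|A|\le8g^6/\epsilon_0^2<g^7$. $\square$
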